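# Worst-case superlinear convergence of minimum residual iterations without diagonalizability

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The residual of the minimum residual method (unrestarted GMRES in exact arithmetic) is estimated for an arbitrary matrix $M$ with $\|I-M\|_{\rm F}^2\le\gamma$ and eigenvalues of modulus at least $\delta\in(0,1]$. Kaporin's superlinear bound is shown to remain true when diagonalizability, the eigenvector condition number and the constant 6.924 are all removed. A second explicit estimate is derived from logarithmic potentials. For $\delta\le0.01$ and a fixed tolerance, it gives the worst-case iteration number over matrices of arbitrary order to within a factor $1+4\delta^2$ as $\gamma\to\infty$. For every $\delta\in(0,1]$, the exact asymptotic worst-case rate is characterized by a variational formula.

KEY WORDS: GMRES; non-normal matrix; superlinear convergence; Frobenius norm; logarithmic potential; worst-case iteration number

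## 1. INTRODUCTION

Let the system
$$Mx=b \tag{1}$$
with a non-singular complex $n\times n$ matrix be solved by the minimum residual method [1], without restarts and in exact arithmetic. For $r^0\ne0$, the residuals $r^k=b-Mx^k$ satisfy
$$\varepsilon_k\equiv\frac{\|r^k\|}{\|r^0\|}=\min_{\deg P\le k,\ P(0)=1}\frac{\|P(M)r^0\|}{\|r^0\|} \tag{2}$$
in the Euclidean norm. We ask how large $\varepsilon_k$ can be if it is known only that
$$\|I-M\|_{\rm F}^2\le\gamma,\qquad |\lambda_j|\ge\delta,\quad j=1,\dots,n \tag{3}$$
where $\lambda_j$ are the eigenvalues of $M$, $\gamma>0$ and $0<\delta\le1$.

Kaporin [2, Theorem 1] proved that if $M$ is also diagonalizable, with an eigenvector matrix of condition number $\kappa$, then
$$\varepsilon_k\le\kappa\left(\frac{\rm e}{\delta}\right)^{\gamma}\left(\frac{6.924\,\gamma}{k}\right)^{k/2} \tag{4}$$
See [3] for a continuation of that work. The iteration number derived from (4) has the correct order for normal matrices, although it exceeds the lower bounds in the examples of [2] by factors of about 3 to 5. For non-normal matrices, (3) gives no control of $\kappa$.

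Estimates free of $\kappa$ are known in terms of other data. Moret [4] proved the singular value bound $\varepsilon_k\le\prod_{j\le k}s_j(I-M)s_j(M^{-1})$, and Blechta [5] extended this approach to compact perturbations of more general operators. Under (3), these results give $\varepsilon_k\le(\|M^{-1}\|^2\gamma/k)^{k/2}$, where $\|M^{-1}\|$ may be much larger than $1/\delta$. Bounds based on the growth of the resolvent as a meromorphic function, which also avoid eigenvector conditioning, are developed in [6–8]. Thus the order $\varepsilon_k^{1/k}=O(k^{-1/2})$ is known without diagonalizability. Our aim is to find the actual worst case under (3).

Let $W_k(\gamma,\delta)$ be the supremum of $\varepsilon_k$ over all $r^0\neq0$ and all matrices, of any order, that satisfy (3). Section 2 proves (4) with both $\kappa$ and 6.924 replaced by 1. It then gives a family of estimates indexed by weights in the complex plane, with an explicit one-parameter subfamily. Section 3 shows that the full family gives the exact exponential rate of $W_k(\gamma,\delta)$ when $k$ and $\gamma$ grow proportionally, and bounds the loss incurred by using only the explicit subfamily. Sections 4 and 5 concern preconditioning and the test problems of [2]. Three auxiliary lemmas are proved in the Appendix.

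Several tools are borrowed. Treating a resolvent by value distribution theory is due to Nevanlinna [8], and the averaging in Lemma A1 is the device behind Cartan's identity in that theory. Potential theory was applied to the superlinear convergence of conjugate gradients in [9]. The domain in Lemma A2 is a Joukowski airfoil, known with its Schwarz function from the normal random matrix model [10, Section 5.2].

## 2. SUPERLINEAR CONVERGENCE FOR ARBITRARY MATRICES

For $0<t\le1/4$ put
$$T(t)=t(1-2t),\qquad c(t)=t(1-t)+T(t)\log\frac1t \tag{5}$$
The separation $\delta$ will only restrict the range of $t$. For $\delta\le t\le1/4$ let
$$\eta=\frac12-\sqrt{\frac14-\frac{t(1-t)}{1-\delta}},\qquad \beta=\frac{\eta-t}{\sqrt t\,(1-\eta)} \tag{6}$$
$$G(t,\delta)=(1-\delta)^2-t(1-t)\frac{1+\eta}{1-\eta}+2T(t)\log\beta \tag{7}$$
If $\delta<1/4$, then by Lemma A2 the function $G(\cdot,\delta)$ decreases and has exactly one zero in $(\delta,1/4)$. We denote this zero by $t_\delta$. If $\delta\ge1/4$, we set $t_\delta=1/4$.

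### 2.1. Residual norm estimates

**Theorem 1**
Let $M$ be any matrix satisfying (3), and let $k\ge1$. Then
$$\varepsilon_k\le\left(\frac{\rm e}{\delta}\right)^\gamma\left(\frac\gamma k\right)^{k/2} \tag{8}$$
and, for every $0<t\le t_\delta$,
$$\frac{\varepsilon_k}{1+\varepsilon_k}\le\exp\frac{\gamma-kc(t)}{2T(t)}=t^{k/2}\exp\frac{\gamma-kt(1-t)}{2t(1-2t)} \tag{9}$$
In particular, if $\gamma/k\le t_\delta(1-t_\delta)$, then
$$\frac{\varepsilon_k}{1+\varepsilon_k}\le\left(\frac{1-\sqrt{1-4\gamma/k}}{2}\right)^{k/2} \tag{10}$$

Since $\varepsilon_k\le1$, the left-hand sides of (9) and (10) are at least $\varepsilon_k/2$. The right-hand side of (10) does not depend on $\delta$.

We derive (9) from a more general statement. Throughout, $dA$ is the area measure divided by $\pi$. A *weight* is a measurable function $\chi:\mathbf C\to[0,1]$ with $\int\chi(z)\log(2+|z|)\,dA<\infty$. For a weight $\chi$ and $\lambda\neq0$ define
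$$\begin{aligned}V_\chi(\lambda)&=-2\int\chi(z)\log\left|1-\frac z\lambda\right|dA,& c_\chi&=V_\chi(1)\\ T_\chi&=\int\chi\,dA,& \Lambda_\chi&=2\int\chi(z)\log|z|\,dA\end{aligned} \tag{11}$$
We call $\chi$ *admissible* for $\delta$ if
$$V_\chi(\zeta)\le c_\chi\le|1-\lambda|^2+V_\chi(\lambda)\qquad\text{for all }\zeta\ne0,\ |\lambda|\ge\delta \tag{12}$$
In that case $c_\chi\ge0$, because $-V_\chi(\zeta)\le2\int\chi\log(1+|z/\zeta|)\,dA\to0$ as $\zeta\to\infty$.

**Lemma 1**
If $M$ satisfies (3), $\chi$ is admissible and $T_\chi>0$, then
$$\frac{\varepsilon_k}{1+\varepsilon_k}\le\exp\frac{\gamma-kc_\chi+C_\chi}{2T_\chi},\qquad C_\chi=T_\chi-T_\chi\log T_\chi+\Lambda_\chi-c_\chi \tag{13}$$

*Proof*
Assume $\varepsilon=\varepsilon_k>0$, and put $v=r^0/\|r^0\|$, $y=r^k/\|r^k\|$. The orthogonality conditions for (2) give $y^{\rm H}M^jv=0$ for $1\le j\le k$, and $y^{\rm H}v=\varepsilon$. Hence
$$F(z)\equiv y^{\rm H}(zI-M)^{-1}v-\frac\varepsilon z=O(z^{-k-2}),\qquad z\to\infty$$
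The polynomial $zF(z)\prod_j(1-z/\lambda_j)$ therefore has degree $m\le n-k-1$, and it equals $-\varepsilon$ at the origin. Denoting its zeros by $\zeta_i$, we obtain
$$F(z)=-\frac\varepsilon z\,\frac{\prod_{i=1}^m(1-z/\zeta_i)}{\prod_{j=1}^n(1-z/\lambda_j)}$$

For $\tau>0$, apply inequality (A2) of Lemma A1 to the matrix ${\rm diag}(M,0)$ and the vectors $\tau(v,\sqrt\varepsilon)$ and $(y,-\sqrt\varepsilon)$. The added eigenvalue contributes 1 both to the squared Frobenius norm and to the eigenvalue sum, so
$$\begin{aligned}\gamma-\sum_j|1-\lambda_j|^2+\tau^2(1+\varepsilon)^2&\ge2\int\log^+|\tau F|\,dA\ge2\int\chi\log|\tau F|\,dA\\&=2T_\chi\log(\tau\varepsilon)-\Lambda_\chi+\sum_jV_\chi(\lambda_j)-\sum_iV_\chi(\zeta_i)\end{aligned}$$
By (12),
$$\sum_j\left(|1-\lambda_j|^2+V_\chi(\lambda_j)\right)-\sum_iV_\chi(\zeta_i)\ge(n-m)c_\chi\ge(k+1)c_\chi$$
Consequently
$$2T_\chi\log(\tau\varepsilon)\le\gamma-(k+1)c_\chi+\Lambda_\chi+\tau^2(1+\varepsilon)^2$$
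The choice $\tau=\sqrt{T_\chi}/(1+\varepsilon)$ gives (13). □

*Proof of Theorem 1*
For $t\le t_\delta$, Lemma A2 provides an admissible weight with
$$T_\chi=T(t),\qquad c_\chi=c(t),\qquad\Lambda_\chi=2t^2+2T(t)\log(1-2t)$$
For this weight,
$$C_\chi=t^2+T(t)\log(1-2t)\le t^2-2tT(t)=t^2(4t-1)\le0$$
This proves (9). Taking $t(1-t)=\gamma/k$ gives (10).

Estimate (8) needs only a determinant argument, similar in spirit to that of [4]. We may assume $s=\gamma/k<1$ and $r^k\ne0$. Pass to an orthonormal basis beginning with the first $k+1$ Arnoldi vectors. Then $r^0$ is a multiple of $e_1$, and the first $k$ columns of $M$ have Hessenberg form with subdiagonal entries $h_j>0$. Since $\varepsilon_k$ is the distance from $e_1$ to the span of these columns,
$$h_1\cdots h_k={\rm vol}(e_1,Me_1,\dots,Me_k)=\varepsilon_k\,{\rm vol}(Me_1,\dots,Me_k)\ge\frac{\varepsilon_k|\det M|}{\prod_{j>k}\|Me_j\|}$$
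Put $a_j={\rm Re}(1-M_{jj})$ and $g_j=\|(I-M)e_j\|^2$. Then $\sum g_j\le\gamma$, and $h_j^2+a_j^2\le g_j$ for $j\le k$. Also $\|Me_j\|^2=1-2a_j+g_j$, whence $\log\|Me_j\|\le-a_j+g_j/2$.

For $p\le1-\delta$ one has
$$-\log(1-p)\le p+\left(\tfrac12+\log\tfrac1\delta\right)p^2$$
For $p\le0$ this follows from Taylor's formula, and for $p>0$ from $\sum_{j\ge3}p^j/j\le-p^2\log(1-p)$. Take $p=1-|\lambda_j|$, so that $p\le{\rm Re}(1-\lambda_j)$ and $p^2\le|1-\lambda_j|^2$. Summation and Schur's inequality $\sum|1-\lambda_j|^2\le\gamma$ give
$$-\log|\det M|\le\sum_{j=1}^na_j+\left(\tfrac12+\log\tfrac1\delta\right)\gamma$$
Combining these estimates, we find
$$\log\varepsilon_k\le\left(\tfrac12+\log\tfrac1\delta\right)\gamma+\sum_{j\le k}(\log h_j+a_j)+\tfrac12\sum_{j>k}g_j$$
Now use $2\log h_j\le\log s-1+h_j^2/s$, $2a_j\le s+a_j^2/s$ and $g_j\le g_j/s$. The last two terms together are then at most
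$$\frac k2(\log s-1+s)+\frac\gamma{2s}=\frac k2\log s+\frac\gamma2$$
and (8) follows. □

### 2.2. The resulting iteration number bound

**Theorem 2**
Let $M$ satisfy (3), and let $0<\varepsilon<1$, $0<t\le t_\delta$. Then $\|r^k\|\le\varepsilon\|r^0\|$ whenever
$$k\ge\frac{\gamma+2T(t)\log(1+1/\varepsilon)}{c(t)} \tag{14}$$

*Proof*
By (9) and (14), $\varepsilon_k/(1+\varepsilon_k)\le\varepsilon/(1+\varepsilon)$. □

*Remark 1*
As $\delta\to0$ one has $t_\delta\to0$, because $G(t,\delta)\to-\infty$ for fixed $t$. At $t=t_\delta$, (6) then gives $\beta\sim\delta\sqrt t$, and (7) gives $2t\log(1/\beta)\to1$. Hence
$$\frac1{t_\delta}\sim2\log\frac1\delta,\qquad\frac1{c(t_\delta)}\sim\frac{2\log(1/\delta)}{\log\log(1/\delta)}$$
This agrees with the leading term of the lower bound in [2, Theorem 3]. The optimality results below hold at fixed $\delta$.

## 3. ON OPTIMALITY OF THE ESTIMATES

In the range covered by (10), and for $\delta\le1/4$, the worst case can be found up to an absolute factor for every $k$.

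**Theorem 3**
Let $0<t\le1/4$ and $k\ge1$. There is a real matrix $M$ of order $k+1$ such that, for $r^0=e_1$,
$$\|I-M\|_{\rm F}^2=kt(1-t)+t^2,\qquad\min_j|\lambda_j|\ge(1-2t)^2,\qquad\varepsilon_k=t^{k/2}$$
Consequently, if $\delta\le1/4$ and $t\le t_\delta$, then
$$t^{k/2}\le W_k\left(kt(1-t)+t^2,\delta\right)\le2.6\,t^{k/2} \tag{15}$$

*Proof*
Let $y_1=1$ and $y_i=((1-t)t^{1-i})^{1/2}$ for $2\le i\le k+1$, so that $\sum_{i\le j+1}y_i^2=t^{-j}$. Put $M=I-K$, where $K_{ij}=t^jy_iy_j$ if $j\le k$ and $i\le j+1$, and $K_{ij}=0$ otherwise. For $j\le k$, column $j$ of $K$ has squared norm $t^jy_j^2$. This equals $t$ for $j=1$ and $t(1-t)$ for $j\ge2$, which gives the Frobenius norm.

The positive vector $v_i=(2t)^iy_i$ satisfies
$$(v^{\rm T}K)_j=t^jy_j\left(2t+t(1-t)(2^{j+2}-4)\right)\le4t(1-t)v_j,\qquad j\le k$$
and $(v^{\rm T}K)_{k+1}=0$. As $K$ is non-negative, its spectral radius is at most $4t(1-t)$. Thus $|\lambda_j|\ge(1-2t)^2$.

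The matrix $M$ is unreduced Hessenberg, and $y^{\rm T}Me_j=0$ for $j\le k$. Hence $Me_1,\dots,M^ke_1$ span $y^\perp$, and $\varepsilon_k=y_1/\|y\|=t^{k/2}$. Finally, (9) gives $W_k\le2{\rm e}^{t/(2-4t)}t^{k/2}\le2.6\,t^{k/2}$. □

*Remark 2*
For fixed $\gamma$ and $\delta<1$, Theorem 3 and (8) give $W_k(\gamma,\delta)^{2/k}\sim\gamma/k$ as $k\to\infty$. So the constant 1 that replaces 6.924 cannot be lowered.

We next show that Lemma 1 loses nothing on the exponential scale, for any $\delta$. For $\ell\ge0$ define
$$\sigma_\delta(\ell)=\sup\{c_\chi-2\ell T_\chi:\ \chi\text{ admissible for }\delta\} \tag{16}$$
and its explicit counterpart
$$\hat\sigma_\delta(\ell)=c(t)-2\ell T(t),\qquad t=\min(t_\delta,{\rm e}^{-2\ell}) \tag{17}$$
Lemma A2 and the bound $c_\chi\le2\int\log^+(1/|1-z|)\,dA=1$ show that $0<\hat\sigma_\delta(\ell)\le\sigma_\delta(\ell)\le1$. Let $k_*(\gamma,\delta,\varepsilon)$ be the worst-case iteration number, that is, the least $k$ with $W_k(\gamma,\delta)\le\varepsilon$.

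**Theorem 4**
Let $0<\delta\le1$ and $\ell\ge0$. Then
$$\begin{aligned}\limsup_{k\to\infty}W_k(\sigma k,\delta)^{1/k}&<{\rm e}^{-\ell}&&\text{if }0<\sigma<\sigma_\delta(\ell)\\ \liminf_{k\to\infty}{\rm e}^{k\ell}\,W_k(\sigma k,\delta)&\ge1&&\text{if }\sigma>\sigma_\delta(\ell)\end{aligned} \tag{18}$$
In particular, for every fixed $0<\varepsilon<1$,
$$\lim_{\gamma\to\infty}\frac{k_*(\gamma,\delta,\varepsilon)}\gamma=\frac1{\sigma_\delta(0)} \tag{19}$$

*Proof*
The first line of (18) follows from Lemma 1. Relation (19) follows from (18) with $\ell=0$, since $W_k$ is monotone in $k$ and in $\gamma$. We prove the second line of (18) in three steps.

*Step 1: duality.* Consider the convex set of pairs $\nu=(\nu_+,\nu_-)$ of finitely supported non-negative measures, with $\nu_+$ on $\{|\lambda|\ge\delta\}$ and $\nu_-$ on $\mathbf C\setminus\{0\}$, such that $\nu_+-\nu_-$ has total mass 1. Put
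$$u_\nu(z)=\ell+\int\log\left|1-\frac z\lambda\right|d(\nu_+-\nu_-)(\lambda)$$
$$L(\nu,\chi)=\int|1-\lambda|^2d\nu_+-2\int\chi u_\nu\,dA,\qquad J(\nu)=\int|1-\lambda|^2d\nu_++2\int u_\nu^-\,dA$$
where $u^-=\max(-u,0)$. Here $\chi$ ranges over the weak-star compact set $X=\{\chi\in L^\infty(\mathbf C):0\le\chi\le1\}$.

The function $u_\nu$ is locally integrable and equals $\log|z|+O(1)$ at infinity. Thus $L(\nu,\cdot):X\to[-\infty,\infty)$ is a decreasing limit of continuous functionals, obtained by integrating over large discs. It is therefore upper semicontinuous, and its maximum is $J(\nu)$. If $\chi$ is a weight, then
$$L(\nu,\chi)=\int\left(|1-\lambda|^2+V_\chi\right)d\nu_+-\int V_\chi\,d\nu_--2\ell T_\chi \tag{20}$$

Let $J_*=\inf J$. Given finitely many pairs $\nu$, choose a disc outside which all their functions $u_\nu$ are positive. Restrict $L$ to the convex hull of these pairs and to those $\chi\in X$ supported in the disc. Both sets are convex and compact, and $L$ is finite, affine and continuous in each argument. The minimax theorem [11] gives $\max_\chi\min_\nu L=\min_\nu\max_\chi L\ge J_*$.

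Hence the closed sets $\{\chi\in X:L(\nu,\chi)\ge J_*\}$ have the finite intersection property, and some $\chi$ belongs to all of them. Take for $\nu_+$ the unit mass at 1, with $\nu_-=0$. The finiteness of $L$ shows that $\chi$ is a weight. Now add a mass $s\ge0$ to $\nu_+$ at $\lambda$ and to $\nu_-$ at $\zeta$. By (20),
$$c_\chi-2\ell T_\chi+s\left(|1-\lambda|^2+V_\chi(\lambda)-V_\chi(\zeta)\right)\ge J_*$$
Letting $s\to\infty$ shows that the bracket is non-negative. Its cases $\lambda=1$ and $\zeta=1$ are the two inequalities in (12). So $\chi$ is admissible, and $s=0$ gives $J_*\le\sigma_\delta(\ell)$.

*Step 2: a rational function.* Let $\sigma>\sigma_\delta(\ell)$ and choose $\nu$ with $J(\nu)<\sigma$. Cancelling common masses of $\nu_+$ and $\nu_-$ does not increase $J$, so we take their supports to be disjoint. By dominated convergence, $J$ is continuous in the masses and in $\ell$. We may therefore make the masses rational, with common denominator $m$, and replace $\ell$ by a nearby $\ell'<\ell$, $\ell'\ne0$, so that the new value $J'$ is still less than $\sigma$. Put
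$$p(z)={\rm e}^{m\ell'}\prod_\lambda\left(1-\frac z\lambda\right)^{m(\nu_+-\nu_-)(\{\lambda\})}=\frac{P(z)}{Q(z)}$$
Here $P$ and $Q$ are coprime, $\deg P-\deg Q=m$, and all zeros of $P$ have modulus at least $\delta$. The compact set $\Gamma=\{|p|=1\}$ does not contain the origin. By avoiding finitely many values of $\ell'$, we ensure that $p'\ne0$ on $\Gamma$. Identity (A1) says that the continuous function $\omega\mapsto\sum_{p(z)=\omega}|1-z|^2$ has mean value $mJ'$ on the unit circle.

*Step 3: the matrices.* Let $N=\lceil k/m\rceil$. Let $z_j\in\Gamma$ be the $N\deg P$ solutions of $p^N=1$, which are simple, and put $D={\rm diag}(z_j)$. Convergence of Riemann sums gives $\|I-D\|_{\rm F}^2=k(J'+o(1))$. Further,
$$\frac1{p(z)^N-1}=\sum_j\frac{\mu_j}{z-z_j},\qquad\mu_j=\frac{p(z_j)}{Np'(z_j)},\qquad\sum_j|\mu_j|=O(1)$$
Choose vectors $v,y$ with $\bar y_jv_j=\mu_j$ and $|v_j|=|y_j|$. Then $\|v\|$, $\|y\|$ and $\|y^{\rm H}D^{-1}\|$ are bounded as $k\to\infty$.

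For $B=D-vy^{\rm H}$, the rank-one update formulas show that $\det(zI-B)$ is a constant multiple of $P(z)^N$, and that
$$y^{\rm H}(zI-B)^{-1}=(1-p^{-N})\,y^{\rm H}(zI-D)^{-1},\qquad y^{\rm H}(zI-B)^{-1}v=p^{-N} \tag{21}$$
Since $p^{-N}=O(z^{-k})$ at infinity, $y^{\rm H}B^iv=0$ for $0\le i\le k-2$. With $R=k^{1/4}$, define
$$M=\begin{bmatrix}1&0\\-Rv&B\end{bmatrix},\qquad r^0=e_1,\qquad g^{\rm H}=\left[Ry^{\rm H}B^{-1}v,\ \ y^{\rm H}B^{-1}\right]$$
We have $\|I-M\|_{\rm F}\le\|I-D\|_{\rm F}+O(k^{1/4})$. Thus $M$ satisfies (3) with $\gamma=\sigma k$ for large $k$. Also $g^{\rm H}M=[0,y^{\rm H}]$, so that
$$g^{\rm H}M^je_1=-R\sum_{i=0}^{j-2}y^{\rm H}B^iv=0,\qquad1\le j\le k$$
Therefore $\varepsilon_k\ge|g_1|/\|g\|$. Using (21) at $z=0$, we conclude that
$$\varepsilon_k^{-2}\le1+R^{-2}\left({\rm e}^{Nm\ell'}-1\right)^2\|y^{\rm H}D^{-1}\|^2=1+o({\rm e}^{2k\ell})$$
This proves the second line of (18). □

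It remains to compare the exact quantity (16) with the explicit one (17).

**Theorem 5**
If $\delta\le1/4$ and ${\rm e}^{-2\ell}\le t_\delta$, then
$$\sigma_\delta(\ell)=\hat\sigma_\delta(\ell)={\rm e}^{-2\ell}(1-{\rm e}^{-2\ell})$$
If $\delta\le0.01$, then for all $\ell\ge0$
$$\hat\sigma_\delta(\ell)\le\sigma_\delta(\ell)\le(1+4\delta^2)\,\hat\sigma_\delta(\ell) \tag{22}$$
and hence, for every fixed $0<\varepsilon<1$,
$$\frac1{(1+4\delta^2)\,c(t_\delta)}\le\lim_{\gamma\to\infty}\frac{k_*(\gamma,\delta,\varepsilon)}\gamma\le\frac1{c(t_\delta)} \tag{23}$$

*Proof*
Let $t={\rm e}^{-2\ell}\le t_\delta$ and $\sigma>t(1-t)$. By Theorem 3, $W_k(\sigma k,\delta)\ge{\rm e}^{-k\ell}$ for large $k$. Hence $\sigma\ge\sigma_\delta(\ell)$ by (18), which proves the first assertion.

For (22) we may now assume that $t=t_\delta<{\rm e}^{-2\ell}$. Let $E$ be the set of Lemma A2 and let $\nu_+$ be the probability measure of Lemma A3. Put $\nu=(\nu_+,0)$. Formula (20) remains valid for this pair by Fubini's theorem.

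Take first the indicator of $E$ as $\chi$. Then $u_\nu=0$ on $E$, and by (A4) and $G(t_\delta,\delta)=0$ we have $|1-\lambda|^2+V_\chi(\lambda)=c(t)$ on the support of $\nu_+$. So (20) gives
$$\int|1-\lambda|^2d\nu_+=\hat\sigma_\delta(\ell)$$
For an arbitrary admissible $\chi$, relations (12), (20) and (A6) now yield
$$c_\chi-2\ell T_\chi\le L(\nu,\chi)\le\hat\sigma_\delta(\ell)+2\int u_\nu^-\,dA\le(1+4\delta^2)\,\hat\sigma_\delta(\ell)$$
This is (22), and (23) follows from (19). □

## 4. CONSEQUENCES FOR PRECONDITIONING

Sparse approximate inverse methods [12] minimize $\|I-M\|_{\rm F}$ over a sparsity pattern and do not control the eigenvectors of $M$. A reduction of $\gamma$ in (4) could therefore be offset by growth of $\kappa$. Theorem 2 is not subject to this objection. For example, if the preconditioned eigenvalues have modulus at least $10^{-5}$, then $t=0.0399$ is allowed, and
$$\left\lceil6.39\,\gamma+0.47\log(1+1/\varepsilon)\right\rceil$$
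iterations suffice, whatever the Jordan structure of $M$. The bounds on $\gamma$ and $\delta$ for incomplete LU factorizations in [2, Section 4.2] can be inserted in (14) in the same way.

## 5. NUMERICAL COMPARISON

Table I evaluates (14) for the twelve test problems of [2], with $\varepsilon=10^{-6}$. The values of $\gamma$ and the earlier bounds are taken from that paper. Each listed $t$ satisfies $G(t,\delta)>0$. The test matrices are normal, so none of the gain comes from the removal of $\kappa$.

Table I. Iteration number bounds (three problems in each row).

| $\delta$ | $t$ | $\gamma$ | Lower bound [2] | Bound (14) | Upper bound [2] |
|---|---|---|---|---|---|
| $10^{-2}$ | 0.0979 | 8.06, 16.11, 32.33 | 27, 54, 109 | 38, 68, 128 | 138, 261, 507 |
| $10^{-5}$ | 0.0399 | 8.79, 16.62, 32.28 | 50, 100, 200 | 63, 113, 213 | 209, 384, 733 |
| $10^{-8}$ | 0.0253 | 8.64, 16.33, 32.69 | 69, 139, 279 | 83, 151, 296 | 257, 475, 938 |
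| $10^{-11}$ | 0.0186 | 8.57, 16.16, 32.33 | 88, 176, 353 | 102, 186, 367 | 301, 557, 1105 |

The ratio of upper to lower bound falls from 3.13–5.11 to 1.04–1.41. All entries refer to exact arithmetic. The floating-point counts reported in [2] for $\delta=10^{-11}$ exceed the bound (14); their growth is attributed there to loss of orthogonality.

## 6. CONCLUSION

For matrices subject only to (3), we have obtained:

(a) the bound (4) without diagonalizability, without $\kappa$, and with 1 in place of 6.924;

(b) a variational formula for the exact worst-case rate when $k$ and $\gamma$ grow proportionally, valid for all $0<\delta\le1$;

(c) an explicit iteration number bound which, for $\delta\le0.01$, fixed tolerance and $\gamma\to\infty$, is within a factor $1+4\delta^2$ of the worst case.

A closed form of $\sigma_\delta(\ell)$ for all $\delta$ and $\ell$ has not been found.

## APPENDIX A

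**Lemma A1**
Let $P$ be a polynomial of degree $n$ with zeros $\lambda_j$, let $\deg Q<n$, and let $z_j(\omega)$ be the zeros of $P-\omega Q$. Then
$$\frac1{2\pi}\int_0^{2\pi}\sum_j|1-z_j({\rm e}^{{\rm i}\theta})|^2d\theta=\sum_j|1-\lambda_j|^2+2\int\log^+\left|\frac QP\right|dA \tag{A1}$$
For any square matrix $B$ with eigenvalues $\lambda_j$ and any vectors $v,y$,
$$2\int\log^+|y^{\rm H}(zI-B)^{-1}v|\,dA\le\|I-B\|_{\rm F}^2-\sum_j|1-\lambda_j|^2+\|v\|^2\|y\|^2 \tag{A2}$$

*Proof*
Take a disc $U=\{|z-1|<R\}$ such that $|Q|<|P|$ outside $U$. It contains all $\lambda_j$ and all $z_j(\omega)$ with $|\omega|=1$. For $\lambda\in U$, integration over circles centred at 1 gives
$$2\int_U\log|z-\lambda|\,dA=|1-\lambda|^2+R^2(2\log R-1)$$
As $P$ and $P-\omega Q$ have the same leading coefficient,
$$\sum_j|1-z_j(\omega)|^2-\sum_j|1-\lambda_j|^2=2\int_U\log|1-\omega Q/P|\,dA$$
By Jensen's formula, the mean of $\log|1-\omega a|$ over $|\omega|=1$ is $\log^+|a|$. This proves (A1).

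Now let $P=\det(zI-B)$ and $Q=P\,y^{\rm H}(zI-B)^{-1}v$. The $z_j(\omega)$ are then the eigenvalues of $B+\omega vy^{\rm H}$. By Schur's inequality, $\sum_j|1-z_j(\omega)|^2\le\|I-B-\omega vy^{\rm H}\|_{\rm F}^2$. The mean of the right-hand side is $\|I-B\|_{\rm F}^2+\|v\|^2\|y\|^2$, and (A2) follows. □

For the remaining lemmas, let $0<t\le1/4$, $q=\sqrt t$, and
$$\psi(\xi)=1-\frac{t(1-t)}{\xi(1-\xi)}=\frac{(\xi-t)(1-t-\xi)}{\xi(1-\xi)}$$
The equality $\psi(\xi)=\psi(\xi')$ forces $\xi'=\xi$ or $\xi'=1-\xi$. So $\psi$ is injective on $|\xi|\le q$, and it maps $|\xi|<q$ onto the exterior of a compact Jordan region $E$. Note that $\psi(0)=\infty$, $\psi(t)=0$ and $1\in E$. Define $\Psi=0$ on $E$, and
$$\Psi(z)=|1-z|^2-t(1-t)\,{\rm Re}\frac{1+\xi}{1-\xi}+T(t)\log\frac{|\xi-t|^2}{t|1-\xi|^2},\qquad z=\psi(\xi),\ |\xi|<q \tag{A3}$$
For $\delta\le t$, (6) gives $\psi(\eta)=\delta$, and $\Psi(\delta)=G(t,\delta)$.

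**Lemma A2**
The indicator $\chi$ of $E$ satisfies $T_\chi=T(t)$, $c_\chi=c(t)$, $\Lambda_\chi=2t^2+2T(t)\log(1-2t)$, and
$$|1-z|^2+V_\chi(z)-c(t)=\Psi(z) \tag{A4}$$
For $\delta<1/4$, the function $G(\cdot,\delta)$ decreases strictly on $[\delta,1/4]$ from a positive to a negative value. For all $0<\delta\le1$ and $t\le t_\delta$, the weight $\chi$ is admissible.

*Proof*
*The potential.* On $|\xi|=q$ one has
$$|\xi-t|=q|1-\xi|,\qquad|1-z|^2=\frac{t(1-t)^2}{|1-\xi|^2},\qquad{\rm Re}\frac{1+\xi}{1-\xi}=\frac{1-t}{|1-\xi|^2}$$
so (A3) vanishes on $\partial E$. Differentiating it with $\psi'(\xi)=t(1-t)(\xi^{-2}-(1-\xi)^{-2})$ gives
$$\frac{\partial\Psi}{\partial z}=\bar z-S,\qquad S=1-\frac{(1-t)\xi^2}{\xi-t}=\psi(t/\xi) \tag{A5}$$
This also vanishes on $\partial E$, where $t/\xi=\bar\xi$. Hence $\Psi$ is $C^1$ away from the origin. There its distributional Laplacian is 4 outside $E$ and 0 on $E$. Near the origin, $\Psi-2T(t)\log|z|$ is smooth. It follows that
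$$\Psi(z)-|1-z|^2-2T(t)\log|z|+2\int_E\log|z-\zeta|\,dA(\zeta)$$
is harmonic in $\mathbf C$. By (A3), it equals $2(T_\chi-T(t))\log|z|-c(t)+o(1)$ at infinity. By Liouville's theorem it is constant, so $T_\chi=T(t)$ and (A4) holds. Setting $z=1$ gives $c_\chi=c(t)$.

Subtract $2T(t)\log|z|$ from (A4) and let $z\to0$. Since $\psi'(t)=(1-2t)/(t(1-t))$, we get
$$1-\Lambda_\chi-c(t)=1-t-t^2+T(t)\log\frac t{(1-2t)^2}$$
which gives the stated $\Lambda_\chi$.

*The left inequality in (12).* On $E$ we have $V_\chi=c(t)-|1-z|^2\le c(t)$. Outside $E\cup\{0\}$, the function $V_\chi$ is harmonic, including at infinity, and it tends to $-\infty$ at 0. The maximum principle gives $V_\chi\le c(t)$ everywhere.

*The right inequality in (12).* We must show that $\Psi(z)\ge0$ for $|z|\ge\delta$. With $\theta=\arg z$, (A5) gives $\partial\Psi/\partial\theta=2\,{\rm Im}(zS)$ outside $E$. There
$$zS=(1-t)^2+t-(1-t)\left(\xi+\frac t\xi\right),\qquad{\rm Im}\,z=\frac{t(1-t)(1-2\,{\rm Re}\,\xi)}{|\xi(1-\xi)|^2}\,{\rm Im}\,\xi$$
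Both ${\rm Im}(zS)$ and ${\rm Im}\,z$ thus have the sign of ${\rm Im}\,\xi$. On $E$ the derivative is zero. Therefore $\Psi(z)\ge\Psi(|z|)$, and it suffices to consider the positive axis.

The map $\psi$ sends $(t,q)$ onto $(0,1-q-t)$ and $(-q,0)$ onto $(1+q-t,\infty)$. The segment between these intervals lies in $E$. On the two intervals, (A5) reduces to
$$\Psi'(z)=\frac{2(t-\xi^2)(t-z)}{\xi-t}$$
Moreover $t\le1-q-t$, with equality only for $t=1/4$. So $\Psi$ increases strictly on $(0,t]$, decreases to zero on $[t,1-q-t]$, and is non-negative afterwards. In particular $\Psi\ge0$ on $[t,\infty)$, which settles the case $t\le\delta$.

For $\delta<1/4$, the same description shows that $G(\delta,\delta)>0>G(1/4,\delta)$. Differentiation of (7), with
$$\frac{\partial\eta}{\partial t}=\frac{(1-2t)\eta(1-\eta)}{t(1-t)(1-2\eta)}$$
gives $\partial G/\partial t=2(1-4t)\log\beta$. This is negative for $t<1/4$, because $t<\eta<q$ implies $0<\beta<1$. Hence $\Psi(\delta)=G(t,\delta)\ge0$ for $\delta<t\le t_\delta$, and again $\Psi\ge0$ on $[\delta,\infty)$. □

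**Lemma A3**
Let $\delta\le0.01$, $t=t_\delta$ and $0\le\ell<\log(1/q)$. There is a probability measure $\nu_+$ on $\partial E\cup\{\delta\}\subset\{|\lambda|\ge\delta\}$ such that $u(z)=\ell+\int\log|1-z/\lambda|\,d\nu_+$ vanishes on $E$ and
$$2\int u^-dA\le4\delta^2\,\hat\sigma_\delta(\ell) \tag{A6}$$

*Proof*
On $\partial E$ we have $|z|\ge1-q-t\ge1/4$, which gives the inclusion. Since $G(0.1,\delta)\le G(0.1,0.01)=-0.013\ldots<0$, we have $t<0.1$ and $\eta<0.102$. The equation $\psi(\eta)=\delta$ then yields
$$1-\frac t\eta=\frac{\delta(1-\eta)}{1-t-\eta}\le0.0126,\qquad\delta\le\frac\beta q=\frac{\delta\,\eta}{t(1-t-\eta)}\le1.27\,\delta$$
Put
$$a=\frac\eta q,\qquad\rho=1.2\,\beta,\qquad\alpha=\frac{\log(1/q)-\ell}{\log(1/\beta)},\qquad\alpha_0=\frac{\log(1/q)}{\log(1/\beta)}$$
Then $q<a\le q+\beta$ and $0<\alpha\le\alpha_0$. As $\log(1/q)>1$ and $\beta\ge q\delta$, we also have $\alpha_0\ge1/\log({\rm e}/\delta)\ge17\delta$. Therefore
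$$a+\rho\le q(1+2.8\,\delta)\le q\,(1.2)^{\alpha_0}=\rho^{\alpha_0}\le\rho^\alpha \tag{A7}$$

Parametrize $|\xi|<q$ by $\xi=q(w+a)/(1+aw)$, $|w|<1$. The points $z=\delta$ and $z=0$ correspond to $w=0$ and $w=-\beta$. Define $u=0$ on $E$, and
$$u(\psi(\xi))=\log\frac q{|\xi|}+\alpha\log|w|$$
outside $E$. This function is continuous across $\partial E$. It satisfies $u(0)=\ell$, and $u=\log|z|+O(1)$ at infinity.

For $|w|\le\rho$ we have $|d\xi/dw|=q(1-a^2)/|1+aw|^2\le q$, because $2\rho\le a$. So $|\xi-\eta|\le q\rho$, and (A7) gives
$$u\ge\alpha\log(|w|/\rho),\qquad|w|\le\rho$$
On the annulus $\rho<|w|<1$, the function $u$ is superharmonic in $w$ with non-negative boundary values, so $u\ge0$ there. Thus $u$ vanishes on $E$, is non-negative near $E$, and is subharmonic in $z$ on $\mathbf C\setminus E$. It is therefore subharmonic in $\mathbf C$. Its Riesz measure $\nu_+$ is supported on $\partial E\cup\{\delta\}$ and has mass 1, which gives the stated representation.

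For $|w|\le\rho$, the bound $q\rho\le1.524\,\delta t$ gives $0.984\,t\le|\xi|\le0.104$. Hence $|\psi'(\xi)|\le1.05/t$ and $\rho\,|dz/dw|\le1.61\,\delta$. It follows that
$$2\int u^-dA\le2\alpha\max_{|w|\le\rho}\left|\frac{dz}{dw}\right|^2\int_{|w|<\rho}\log\frac\rho{|w|}\,dA=\alpha\rho^2\max_{|w|\le\rho}\left|\frac{dz}{dw}\right|^2\le2.6\,\alpha\delta^2$$
On the other hand, $G(t,\delta)=0$ implies
$$\hat\sigma_\delta(\ell)=t(1-t)+2\alpha T(t)\log\frac1\beta\ge\alpha\left((1-\delta)^2-t(1-t)\frac{1+\eta}{1-\eta}\right)\ge0.86\,\alpha$$
The last two inequalities prove (A6). □
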